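\documentclass[11pt]{article}

\usepackage{latexsym}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{df}{Definition}
\newtheorem{lm}{Lemma}
\newtheorem{pr}{Proposition}

\newcommand{\qed}{\hspace*{\fill} $\Box$}

\title{How to preassign a cake in sublinear time: two short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the cake-cutting problem, each of $n$ players wants a portion worth at least $1/n$ of the cake in his/her own measure. Ito and Ueda showed that a few players can be served after sublinearly many Robertson--Webb queries in such a way that, with good probability, all but $\epsilon n$ of the others can still be served later. They proved one theorem for $r$ players chosen by the algorithm and another for $r$ players designated in advance. We give short proofs of both, using simpler algorithms. The only results we quote are the divide-and-conquer algorithm of Even and Paz and a Chernoff bound. In particular, the balanced-allocation theorem of Edmonds and Pruhs is no longer needed. The bounds also improve. For $0<\epsilon\le 1$ and $r\le \epsilon n/8$ undesignated players (previously $\epsilon n/127$), preassigning takes $O(tr/\epsilon)$ queries, where $t\ge1$ controls the failure probability. For $0<\epsilon\le 1/e$ and $r\le \epsilon^2 n/4$ designated players (previously $\epsilon e^{\sqrt{\ln n}/7}$), it takes $\tilde O(tr/\epsilon)$ queries (previously $\tilde O(tr^2/\epsilon)$).
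\end{abstract}

\section{Introduction}

\subsection{What does it take to serve a few players early?}

This paper gives simpler proofs of the two theorems of Ito and Ueda~\cite{IU} on cutting a cake in sublinear time. A cake is to be shared by $n$ players, and $r$ of them must be served at once, before most of the others have been asked anything. The pieces handed out may be precious to somebody who was not consulted. Ito and Ueda therefore allow $\epsilon n$ players, called {\em victims}, to go without a fair portion, and they ask for an algorithm in two parts:
\begin{itemize}
\item[(1)] \textbf{Preassigning part:} $r$ players receive fair portions after few queries.
\item[(2)] \textbf{Completion part:} the rest of the cake is divided so that all the other players, apart from at most $\epsilon n$ victims, receive fair portions.
\end{itemize}
The $r$ players are {\em designated} if they are part of the input, and {\em undesignated} if the algorithm may choose them.

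We use one observation for each case.
\begin{itemize}
\item Undesignated players can be dismissed. We invite $2r$ suitable players, offer each a random fair piece, and dismiss one player from every overlapping pair. No conflict has to be resolved.
\item Designated players can shrink their pieces together. They first divide the whole cake among themselves. Then each of them repeatedly halves his/her piece, and one random sample of players decides whether they all keep the left halves or all keep the right halves. Since the sample never decides where to cut, there are few possible outcomes, and a union bound suffices.
\end{itemize}

\subsection{Definition of the cake-cutting problem}

We work in the model of \cite{IU}. The cake is $C=[0,1]$, and $P$ is a set of $n$ players, where $n$ is known. Player $p$ values the cake by a nonatomic probability measure $\mu_p$. Single points have no value, so we treat pieces as half-open intervals. A {\em portion} is a finite union of intervals, and different players' portions must be disjoint. A portion is {\em fair} for $p$ if its $\mu_p$-value is at least $1/n$.

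An algorithm learns about the measures through the queries of Robertson and Webb~\cite{RW}, which are answered honestly. For an interval $D$ with left endpoint $a$, they are as follows.
\begin{itemize}
\item {\em Cut query}: for $0\le\alpha\le\mu_p(D)$, $\mbox{\sc Cut}(D,p,\alpha)$ is the least $x\ge a$ with $\mu_p([a,x))=\alpha$.
\item {\em Evaluation query}: $\mbox{\sc Eval}(D,p)$ is $\mu_p(D)$.
\end{itemize}
As in \cite{IU}, {\em time} means the number of queries. Our time bounds hold in the worst case.

\subsection{Previous work}\label{sc:prev}

Even and Paz~\cite{EvenPaz} gave a deterministic algorithm, written $\mbox{\sc DC}(Q,D)$, for dividing an interval $D$ among a set $Q$ of $k$ players. Every player marks off, from the left, the fraction $\lfloor k/2\rfloor/k$ of his/her value of $D$. The interval is cut at the $\lfloor k/2\rfloor$th mark, the owners of the first $\lfloor k/2\rfloor$ marks recurse on the left, and the others recurse on the right. In $O(k\log k)$ time, each $q\in Q$ gets one interval worth at least $\mu_q(D)/k$.

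Edmonds and Pruhs~\cite{EP} gave a randomized linear-time algorithm in which every player gets a constant fraction of a fair share. Its analysis extends the theory of multiple-choice balls and bins. Recently, Shah~\cite{Shah} obtained exact fairness in expected linear time by a more elaborate algorithm. We use neither theorem.

Ito and Ueda~\cite[Theorems~1 and~2]{IU} proved that the two parts can be carried out with $\epsilon n$ victims within the following bounds.
\begin{itemize}
\item[(U)] For $0<\epsilon\le1$, $t>3/2$, and $r\le\epsilon n/127$ undesignated players, the parts take $O(tr/\epsilon)$ and $O(n\log n)$ time, and the failure probability is at most $\frac{8}{(2t-3)^2r}+64^{-t/\epsilon}$.
\item[(D)] For $0<\epsilon\le1/e$, $t\ge1$, and $r\le\epsilon e^{\sqrt{\ln n}/7}$ designated players, the parts take $O(\frac{tr^2}{\epsilon}(\log\frac r\epsilon)^3)$ and $O(rn\log(rn))$ time, and the failure probability is at most $(\epsilon/r)^t$.
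\end{itemize}
Their proof of (U) selects sampled players who like the left end of the cake and then invokes the Edmonds--Pruhs theorem. Their proof of (D) shrinks a piece for each designated player separately, cutting at the median mark of a fresh sample in every round. Four lemmas follow the effect of these rounds on the population, and overlapping pieces are divided again at the end. We know of no other proofs of (U) and (D).

We keep three ideas from \cite{IU}: the completion procedure, the selection of players who like the left end, and the shrinking of a piece under the guidance of a sample. Choosing at random among slices of equal value, and counting their overlaps, comes from \cite{EP}. Dismissing players in conflict is the standard alteration method~\cite{AS}. Our halving step is cut-and-choose between two groups, and letting a subgroup divide the whole cake first recalls Fink's algorithm~\cite{Fink}. The union bound over a fixed family of outcomes is the ``Occam's razor'' argument of learning theory~\cite{BEHW}.

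Besides {\sc DC}, we quote only the Chernoff bound for sampling without replacement (\cite{Hoeffding}; see \cite[Theorems~2.1 and~2.10]{JLR}). If $B\subseteq P$ is fixed, $J$ is a uniformly random subset of $P$ of a given size, and $X=|J\cap B|$, then
\begin{equation}
\Pr\left[X\le E[X]/2\right]\le e^{-E[X]/8}. \label{eq:chernoff}
\end{equation}

\subsection{Our results}

Throughout, $r$ is a positive integer, $0<\epsilon\le1$, and $m=\lceil\epsilon n\rceil$. We begin with a condition under which completion is possible.

\begin{df}
For a finite union of intervals $A\subseteq C$, let $H(A)=\{q\in P \mid \mu_q(A)>m/n\}$. We call $A$ {\em cheap} if $|H(A)|<\epsilon n$, or equivalently, if $|H(A)|\le m-1$.
\end{df}

\begin{pr}\label{pr:completion}
Suppose that $r\ge1$ players have received portions inside a cheap set $A$, given as a union of $k\ge1$ intervals. Then all but fewer than $\epsilon n$ of the other players can be given fair portions in $C-A$, deterministically and in $O(kn+n\log n)$ time.
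\end{pr}

The preassigning part thus only has to place $r$ fair portions inside a cheap set. For undesignated players we obtain the following.

\begin{thm}\label{th:U}
Let $0<\epsilon\le1$, $t\ge1$, and $r\le\epsilon n/8$. There is an algorithm that, with probability at least $1-e^{-tr}-64^{-t/\epsilon}$, gives fair portions to some $r$ players in $O(tr/\epsilon)$ time, and then to all but at most $\epsilon n$ of the other players in $O(n\log n)$ time.
\end{thm}

This contains (U), because $e^{-tr}\le\frac{2}{(tr)^2}\le\frac{8}{(2t-3)^2r}$ for $t>3/2$. For designated players we obtain the following.

\begin{thm}\label{th:D}
Let $0<\epsilon\le1/e$ and $t\ge1$, and let $P_r$ be any set of $r\le\epsilon^2n/4$ players. There is an algorithm that always gives fair portions to the players of $P_r$ in $O(\frac{tr}{\epsilon}\log\frac r\epsilon\log\frac1\epsilon)$ time, and then, with probability at least $1-(\epsilon/r)^t$, gives fair portions to all but at most $\epsilon n$ of the other players in $O(rn+n\log n)$ time.
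\end{thm}

This contains (D). The time bounds are no larger, and since $r/\epsilon\ge e$, the hypothesis of (D) gives $\ln n\ge49(\ln\frac r\epsilon)^2\ge49\ln\frac r\epsilon$, whence $n\ge(r/\epsilon)^{49}\ge4r/\epsilon^2$.

\subsection{Organization}

Section~\ref{sc:completion} proves Proposition~\ref{pr:completion}. Section~\ref{sc:undes} gives the algorithm and the proof for Theorem~\ref{th:U}, and Section~\ref{sc:des} does the same for Theorem~\ref{th:D}. Section~\ref{sc:summary} closes with a summary and two questions.

\section{Proof of Proposition~\ref{pr:completion}}\label{sc:completion}

The procedure is that of \cite{IU}, with the answers stored for reuse.

\medskip\noindent
{\em Proof of Proposition~\ref{pr:completion}}:
The set $C-A$ consists of at most $k+1$ intervals. Ask each of the $n-r$ waiting players to evaluate each of them. Take as victims the $m-1<\epsilon n$ waiting players who value $C-A$ least (all of them, if there are fewer). Since $A$ is cheap, the victims include every waiting member of $H(A)$. The set $Q$ of players still waiting therefore satisfies
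\[
|Q|\le n-m \qquad\mbox{and}\qquad \mu_q(C-A)\ge\frac{n-m}{n}\quad\mbox{for all } q\in Q.
\]
If $Q\ne\emptyset$, lay the intervals of $C-A$ end to end and run {\sc DC} for $Q$ on the result. Every $q\in Q$ gets at least $\mu_q(C-A)/|Q|\ge1/n$.

A query on this joined cake costs at most two real queries. Indeed, the values of whole intervals are known, so only the intervals in which the queried piece begins and ends need a query. The total time is $O(kn+n\log n)$.
\qed

\section{Undesignated $r$ players}\label{sc:undes}

\subsection{Algorithm for Theorem~\ref{th:U}}

Both of our algorithms draw a single sample of players. For $\lambda>0$, let $\mbox{\sc Sample}(\lambda)$ return a uniformly random subset of $P$ of size $\min\{n,\lceil8\lambda/\epsilon\rceil\}$.

For a player $p$ and $0\le j\le m$, put $x_p(j)=\mbox{\sc Cut}(C,p,j/n)$. The $m$ intervals $[x_p(j-1),x_p(j))$, $1\le j\le m$, are the {\em slices} of $p$. They are disjoint, each is fair for $p$, and any one of them can be found with two queries. The algorithm invites the $2r$ sampled players whose slices end earliest and offers each a random slice.

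\medskip\noindent
\textbf{procedure} {\sc RandomSlices}($P,C,r,\epsilon,t$)\\
\textbf{begin}\\
01 \hspace{1em} $J:=\mbox{\sc Sample}(tr)$; ask every $p\in J$ for $x_p(m)$;\\
02 \hspace{1em} Let $R$ consist of $2r$ players of $J$ with the smallest $x_p(m)$;\\
03 \hspace{1em} $A:=[0,\max_{p\in R}x_p(m))$;\\
04 \hspace{1em} \textbf{for} $\lceil6t/\epsilon\rceil$ rounds \textbf{do}\\
05 \hspace{2em} Independently for each $p\in R$, find a uniformly random slice $I_p$ of $p$;\\
06 \hspace{2em} \textbf{if} at most $r$ pairs of these $2r$ slices overlap \textbf{then}\\
07 \hspace{3em} Mark one player from each overlapping pair;\\
08 \hspace{3em} Choose $r$ unmarked players $p\in R$ and give them their slices $I_p$;\\
09 \hspace{3em} \textbf{output} $A$; \textbf{stop};\\
10 \hspace{2em} \textbf{endif}\\
11 \hspace{1em} \textbf{enddo}\\
12 \hspace{1em} \textbf{output} ``Failed'';\\
\textbf{end.}

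\medskip
Line 02 is possible because $t\ge1$ and $n\ge8r/\epsilon$ give $|J|\ge8r/\epsilon$. Line 08 is possible because at most $r$ players are marked. The portions it hands out are fair, disjoint, and contained in $A$.

\subsection{Proof of Theorem~\ref{th:U}}

We first put (\ref{eq:chernoff}) in the form used for both theorems.

\begin{lm}\label{lm:sample}
Fix $B\subseteq P$ with $|B|\ge\epsilon n$, and let $J=\mbox{\sc Sample}(\lambda)$. Then $|J\cap B|>\epsilon|J|/2$ with probability at least $1-e^{-\lambda}$.
\end{lm}

\noindent
{\em Proof}:
If $J=P$, the inequality always holds. Otherwise $E[|J\cap B|]\ge\epsilon|J|\ge8\lambda$, and (\ref{eq:chernoff}) applies.
\qed

\medskip\noindent
{\em Proof of Theorem~\ref{th:U}}:
The procedure makes at most $|J|+4r\lceil6t/\epsilon\rceil=O(tr/\epsilon)$ queries. By Proposition~\ref{pr:completion} with $k=1$, it is enough to prove two claims:
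\begin{itemize}
\item[(i)] $A$ is cheap with probability at least $1-e^{-tr}$.
\item[(ii)] Line 12 is reached with probability at most $64^{-t/\epsilon}$.
\end{itemize}
We take them in turn.
\begin{itemize}
\item[(i)]
Let $y$ be the $m$th smallest of the $n$ numbers $x_q(m)$, $q\in P$, counted with multiplicity. The set $B=\{q\in P\mid x_q(m)\le y\}$ has at least $m\ge\epsilon n$ members. By Lemma~\ref{lm:sample}, with probability at least $1-e^{-tr}$ we have $|J\cap B|>\epsilon|J|/2\ge2r$, and so $A\subseteq[0,y)$. In that case every $q\in H(A)$ has $\mu_q([0,y))>m/n$, and hence $x_q(m)<y$. At most $m-1$ players satisfy this inequality, so $A$ is cheap.

\item[(ii)]
Fix $R$, and consider two of its players. If a slice of one overlaps a slice of the other, then one of these two slices contains the left endpoint of the other. Each of the $2m$ left endpoints lies in at most one slice of the other player. So at most $2m$ of the $m^2$ pairs of slices overlap, and the two random slices overlap with probability at most $2/m$. Since $m\ge8r$, the expected number of overlapping pairs in a round is at most
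\[
\binom{2r}{2}\frac2m\le\frac{4r^2}{m}\le\frac r2 .
\]
By Markov's inequality, the test in Line 06 fails with probability at most $1/2$. Given $R$, the rounds are independent, so all of them fail with probability at most $2^{-6t/\epsilon}=64^{-t/\epsilon}$. \qed
\end{itemize}

\section{Designated $r$ players}\label{sc:des}

\subsection{Algorithm for Theorem~\ref{th:D}}

Now $P_r$ is given. Let $L=\lceil\log_2(2/\epsilon^2)\rceil$, so that
\begin{equation}
\epsilon^2/4<2^{-L}\le\epsilon^2/2. \label{eq:L}
\end{equation}
The designated players start with the whole cake and give back half of what they hold, $L$ times. A sample $J$ chooses which half is given back, according to its total value
\[
w(D)=\sum_{q\in J}\mu_q(D).
\]

\noindent
\textbf{procedure} {\sc HalveTogether}($P,C,P_r,\epsilon,t$)\\
\textbf{begin}\\
01 \hspace{1em} \textbf{call} $\mbox{\sc DC}(P_r,C)$, and let $I_p$ be the interval of $p\in P_r$;\\
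02 \hspace{1em} $J:=\mbox{\sc Sample}(L+t\ln(r/\epsilon))$;\\
03 \hspace{1em} \textbf{for} $L$ rounds \textbf{do}\\
04 \hspace{2em} For each $p\in P_r$, split $I_p$ at $\mbox{\sc Cut}(I_p,p,\mbox{\sc Eval}(I_p,p)/2)$ into $I_p^0$ (left) and $I_p^1$ (right);\\
05 \hspace{2em} Choose $i\in\{0,1\}$ minimizing $w(\bigcup_{p\in P_r}I_p^i)$;\\
06 \hspace{2em} $I_p:=I_p^i$ for every $p\in P_r$;\\
07 \hspace{1em} \textbf{enddo}\\
08 \hspace{1em} Give $I_p$ to $p$ for every $p\in P_r$; \textbf{output} $A:=\bigcup_{p\in P_r}I_p$;\\
\textbf{end.}

\subsection{Proof of Theorem~\ref{th:D}}

\noindent
{\em Proof of Theorem~\ref{th:D}}:
Line 01 makes $O(r\log r)$ queries, and each round makes at most $2r+2r|J|$. Since $\epsilon\le1/e$ and $t\ge1$, we have $L=O(\log\frac1\epsilon)$ and $|J|=O(\frac t\epsilon\log\frac r\epsilon)$, which gives the stated preassigning time. By Proposition~\ref{pr:completion} with $k=r$, it is enough to prove two claims:
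\begin{itemize}
\item[(i)] The portions $I_p$ are disjoint and fair.
\item[(ii)] $A$ is cheap with probability at least $1-(\epsilon/r)^t$.
\end{itemize}
Again we take them in turn.
\begin{itemize}
\item[(i)]
The intervals are disjoint after Line 01, and afterwards they only shrink. Each starts with value at least $1/r$ to its owner and is halved $L$ times. By (\ref{eq:L}), its final value is at least $2^{-L}/r>\epsilon^2/(4r)\ge1/n$.

\item[(ii)]
We have $w(C)=|J|$, and each round keeps at most half of the current $w$-value. So, by (\ref{eq:L}), the output always satisfies
\begin{equation}
w(A)\le2^{-L}|J|\le\epsilon^2|J|/2. \label{eq:light}
\end{equation}
Lines 01 and 04 are deterministic and do not involve $J$. Hence $A$ is determined by the $L$ bits chosen in Line 05, and it belongs to a family $\mathcal F$ of at most $2^L$ sets that does not depend on $J$.

Fix a set $F\in\mathcal F$ that is not cheap, so that $|H(F)|\ge\epsilon n$. By Lemma~\ref{lm:sample}, except with probability at most $e^{-L}(\epsilon/r)^t$, more than $\epsilon|J|/2$ members of $J$ belong to $H(F)$. Each of them values $F$ above $m/n\ge\epsilon$. Then $w(F)>\epsilon^2|J|/2$, and (\ref{eq:light}) shows that $A\ne F$. Summing over all such $F$, the probability that $A$ is not cheap is at most $2^Le^{-L}(\epsilon/r)^t\le(\epsilon/r)^t$. \qed
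\end{itemize}

\section{Summary}\label{sc:summary}

Both theorems of Ito and Ueda follow from the Even--Paz algorithm and one Chernoff bound. For undesignated players, inviting twice as many players as needed replaces balanced allocation by a count of overlapping pairs. For designated players, letting them make all the cuts replaces a round-by-round study of the population by one union bound. For fixed $\epsilon\le1/e$ and $t\ge1$, the second algorithm serves any $r=o(n/\log n)$ designated players in $o(n)$ time.

We leave two questions for future work. The first is whether the logarithmic factors in Theorem~\ref{th:D} can be removed by an equally short argument. The second is whether the difference between the ranges $r=O(\epsilon n)$ and $r=O(\epsilon^2n)$ in the two theorems is unavoidable for sublinear-time algorithms.

\end{document}
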